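\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dm}{d_{\mathcal{M}}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\wto}{\xrightarrow{\ w\ }}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
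\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cut}{Cut}

\title{\large\bfseries A SHORT PROOF OF THE UNIFORM CENTRAL LIMIT THEOREM\\ FOR DIFFUSION MEANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cao} proved that empirical diffusion means on a compact Riemannian manifold satisfy a central limit theorem uniformly over a time interval containing zero. We give a shorter proof that uses no brackets, entropy bounds or Donsker classes. A trace inequality bounds the Hessian of the heat kernel loss in $L^1$. Once time is truncated at $n^{-3}$, this bound makes the empirical gradient tight by Kolmogorov's moment criterion, and the theorem follows by completing a square. The integrability hypothesis of the original statement turns out to be automatic.
\end{abstract}

\section{Introduction}

A probability distribution $\mu$ on a Riemannian manifold $\M$ has no expectation in the linear sense. The usual substitute is the Fr\'echet mean, a point that minimizes
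\[
F_\mu(x)=\int_\M \dm^2(x,\xi)\dmu(\xi).
\]
Central limit theorems (CLTs) for its empirical version go back to \citet{bp}. They are delicate because $\dm^2$ is singular on the cut locus. \citet{hlw} showed that the singularity can add a term to the Hessian of $F_\mu$, and so change the limiting covariance.

The heat kernel $K$ provides a smooth replacement for the squared distance.

\begin{theorem*}[\citealp{varadhan}]
If $\M$ is compact, then $-2t\log K(t,x,\xi)\to\dm^2(x,\xi)$ uniformly in $(x,\xi)$ as $t\to0^+$.
\end{theorem*}

Minimizing the expectation of this smooth loss gives the \emph{diffusion means} of \citet{ehhs}. They form a path, indexed by $t$, that starts at the Fr\'echet mean. The main theorem of \citet[Theorem 5.5]{cao} is a uniform central limit theorem (UCLT) for an initial segment of this path. Our purpose is to prove it by more elementary means.

\subsection{Overview of the Main Results}

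Theorem~\ref{thm:main} is Cao's theorem with one hypothesis removed. The proof has three steps.
\begin{itemize}
\item A random symmetric matrix that is bounded above, and whose mean is bounded, is bounded in $L^1$. This applies to the Hessian of the loss, although its supremum norm can be of order $1/t$ (Lemma~\ref{lem:L1}).
\item For $t\ge n^{-3}$ the supremum norm is at most polynomial in $n$. Together with the $L^1$ bound, this gives H\"older estimates for all moments of the empirical gradient, and hence tightness (Lemma~\ref{lem:tight}).
\item Raising $t$ to $n^{-3}$ changes the loss by $O(n^{-3/2})$, which is negligible on the scale $1/n$ at which the minimizer is decided. The empirical objective is therefore asymptotically quadratic, uniformly down to $t=0$, and its minimizer can be read off.
\end{itemize}
We also include short proofs of Cao's uniform laws of large numbers (Theorem~\ref{thm:ulln}) and of the UCLTs for functions and variances (Theorem~\ref{thm:fv}). The latter are not needed for the main theorem.

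Beyond standard facts, we quote three classical heat kernel estimates (Theorem~\ref{thm:heat}), Rosenthal's inequality and Kolmogorov's criterion. No result proved in \citet{cao} is assumed.

\subsection{Related Works}

\citet{cao} constructs and counts brackets for a class of parallel-transported gradients, which includes the discontinuous gradients at $t=0$. The bracketing CLT shows that this class is Donsker. The empirical first-order condition is then linearized by a Taylor expansion of vector fields, first for fixed $t$ and then uniformly. We need none of these steps, and we never differentiate the empirical Fr\'echet function.

We do keep three ideas from that paper: the use of a one-sided Hessian bound, the $1/3$-H\"older estimate in time, and the comparison of derivatives with difference quotients. The one-sided bound is quoted there from \citet{lz}, and for the heat kernel it goes back to \citet{hamilton}. We prove the crude form that we need in one paragraph, by Hamilton's maximum principle method.

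For the single time $t=0$, \citet{nakabayashi} proves a general CLT from semiconcavity and bracketing. \citet{pal} shortens the proof of \citet{hlw} by appealing to \citet[Theorem 5.23]{vdv}, which itself rests on bracketing. These results do not give uniformity in $t$.

Our remaining devices are classical. The interpolation in Lemma~\ref{lem:tight} is the argument behind Landau's inequality. Moment bounds, with very small increments handled separately, have long been used for empirical distribution functions \citep{billingsley}. Completing the square is a standard way to locate an $M$-estimator \citep{pollard,vdv}.

\section{Setup}

Let $\M$ be a compact connected $m$-dimensional Riemannian manifold without boundary, and let $K$ be the heat kernel of $\partial_t-\frac12\Delta$. Following the notation of \citet{cao}, put
\[
\K^t(x,\xi)=-2t\log K(t,x,\xi)\quad(t>0),\qquad \K^0(x,\xi)=\dm^2(x,\xi),\qquad \bS^t_\xi=\K^t(\cdot,\xi).
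\]
Let $\Xi,\xi_1,\xi_2,\dots$ be independent with law $\mu$. The population and empirical \emph{diffusion Fr\'echet functions} are
\[
F^t_\mu(x)=\E[\K^t(x,\Xi)],\qquad F^t_n(x)=\frac1n\sum_{i=1}^n\K^t(x,\xi_i).
\]
Their minimum values $V^t_\star,V^t_n$ are the \emph{variances}, and their minimizers $x^t_\star,x^t_n$ are the \emph{diffusion means}. As in Cao's paper, $x^t_\star$ is assumed unique for every $t$, while $x^t_n$ is any measurable choice of minimizer.

Weak convergence of processes refers to the supremum norm. Since $t\mapsto x^t_n$ may jump, probabilities involving the whole path are read as outer probabilities.

\section{Uniform Laws of Large Numbers}\label{sec:ulln}

Consistency follows from compactness.

\begin{theorem}\label{thm:ulln}
For every $\mu$, the path $t\mapsto x^t_\star$ is continuous on $[0,1]$, and almost surely
\[
\sup_{t\in[0,1],\,x\in\M}|F^t_n(x)-F^t_\mu(x)|\to0,\qquad
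\sup_{t\in[0,1]}|V^t_n-V^t_\star|\to0,\qquad
\sup_{t\in[0,1]}\dm(x^t_n,x^t_\star)\to0.
\]
\end{theorem}

\section{Uniform Central Limit Theorems for Functions and Variances}\label{sec:fv}

The loss is H\"older in $(t,x)$ uniformly in $\xi$, so Kolmogorov's criterion applies to it without truncation.

\begin{theorem}\label{thm:fv}
For every $\mu$, the process $G^t_n(x)=\sqrt n\,(F^t_n(x)-F^t_\mu(x))$ converges weakly in $C([0,1]\times\M)$ to a centered Gaussian process $G_\mu$ with
\[
\E[G^s_\mu(x)G^t_\mu(y)]=\operatorname{Cov}\big(\K^s(x,\Xi),\K^t(y,\Xi)\big).
\]
Moreover, $\{\sqrt n\,(V^t_n-V^t_\star)\}_{t\in[0,1]}\wto\{G^t_\mu(x^t_\star)\}_{t\in[0,1]}$.
\end{theorem}

\section{Uniform Central Limit Theorem for Diffusion Means}\label{sec:means}

The hypothesis of this section is the following.
\begin{itemize}
\item[\textbf{(A)}] $\mu\ll\mathrm{vol}_\M$, and $\Hess_xF^t_\mu$ converges as $t\to0^+$, uniformly for $x$ in a compact, geodesically convex neighborhood $U$ of $x^0_\star$.
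\end{itemize}

\subsection{Convergence of Gradients and Hessians}

Assumption (A) controls the mean of the Hessian of the loss. Our first lemma says that it also controls the mean of its norm.

\begin{lemma}\label{lem:L1}
There is a constant $C$, depending only on $\M$, such that for every $\mu$, $x\in\M$ and $t\in(0,1]$,
\[
\E\,|\Hess_x\bS^t_\Xi|\le C-\Delta F^t_\mu(x).
\]
Under {\upshape(A)}, the left side is therefore bounded on $(0,1]\times U$.
\end{lemma}

Let $\mathcal C_\delta(x)$ be the open $\delta$-neighborhood of the cut locus $\Cut_x$. The cut locus correction is
\begin{equation}\label{eq:J}
J_\mu(x)=\lim_{\delta\to0^+}\lim_{t\to0^+}\int_{\mathcal C_\delta(x)}\Hess_x\bS^t_\xi\dmu(\xi).
\end{equation}
Cao defines it through upper and lower limits in $t$. Under (A) the inner limit exists, so the definitions agree.

\begin{proposition}\label{prop:C2}
Assume {\upshape(A)}. Then $F^0_\mu\in C^2(U)$, and $\grad_xF^t_\mu$ and $\Hess_xF^t_\mu$ are continuous in $(t,x)\in[0,1]\times U$. For each $x\in U$, the function $\xi\mapsto\Hess_x\bS^0_\xi$ is $\mu$-integrable, the limits in \eqref{eq:J} exist, and
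\[
\Hess_xF^0_\mu=\E[\Hess_x\bS^0_\Xi]+J_\mu(x).
\]
\end{proposition}

\subsection{Tightness of the Empirical Gradient}

Fix a chart around $x^0_\star$, and let $D=(\partial_1,\dots,\partial_m)^\top$ be the coordinate gradient in $x$. Define
\[
W_n(t,x)=\sqrt n\,D\big(F^{t\vee\tau}_n-F^{t\vee\tau}_\mu\big)(x),\qquad \tau=n^{-3}.
\]
Because of the truncation, $W_n$ has continuous sample paths, including at $t=0$.

\begin{lemma}\label{lem:tight}
Assume {\upshape(A)}, and let $Q$ be a closed coordinate cube in the interior of $U$. Then the sequence $W_n$ is tight in $C([0,1]\times Q;\R^m)$.
\end{lemma}

\subsection{Uniform Central Limit Theorem}

Tangent vectors and Hessians are now written in a fixed smooth orthonormal frame on $U$. By Theorem~\ref{thm:ulln}, almost surely $\Log_{x^t_\star}(x^t_n)$ is defined for all $t\in[0,1]$ once $n$ is large. We set it to zero where it is undefined.

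\begin{theorem}[{\citealp[Theorem 5.5]{cao}}]\label{thm:main}
Assume {\upshape(A)}. Then $F^0_\mu\in C^2(U)$ and
\begin{equation}\label{eq:hess}
\Hess_{x^0_\star}F^0_\mu=\lim_{t\to0^+}\Hess_{x^t_\star}F^t_\mu=\E[\Hess_{x^0_\star}\bS^0_\Xi]+J_\mu(x^0_\star).
\end{equation}
If this matrix is positive definite, then for some $t_0\in(0,1]$,
\[
\big\{\sqrt n\,\Log_{x^t_\star}(x^t_n)\big\}_{t\in[0,t_0]}\wto\{Z^t_\mu\}_{t\in[0,t_0]},
\]
where $Z_\mu$ is a continuous centered Gaussian process in $\R^m$ with
\begin{equation}\label{eq:cov}
\E\big[Z^s_\mu(Z^t_\mu)^\top\big]=\big(\Hess_{x^s_\star}F^s_\mu\big)^{-1}\,
\E\big[(\grad_{x^s_\star}\bS^s_\Xi)(\grad_{x^t_\star}\bS^t_\Xi)^\top\big]\,
\big(\Hess_{x^t_\star}F^t_\mu\big)^{-1}.
\end{equation}
\end{theorem}

\begin{remark}
The original statement also assumes that $\xi\mapsto\Hess_x\bS^0_\xi$ is $\mu$-integrable for all $x\in U$. Proposition~\ref{prop:C2} shows that this follows from {\upshape(A)}.
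\end{remark}

\section{Example}

The circle $\R/2\pi\mathbb Z$ shows why the Hessian should be measured in $L^1$. There $K(t,x,\xi)=(2\pi t)^{-1/2}\sum_{z}e^{-z^2/2t}$, where $z$ runs over $x-\xi+2\pi\mathbb Z$. Differentiating twice gives
\[
\partial_x^2\K^t(x,\xi)=2-\frac2t\operatorname{Var}(z),
\]
with the variance taken under weights proportional to $e^{-z^2/2t}$. At the antipode of $x$ the variance is at least $\pi^2$, so the Hessian is unbounded as $t\to0^+$. On the other hand, it never exceeds $2$, and its integral in $\xi$ vanishes by periodicity. Hence $\int|\partial_x^2\K^t(x,\xi)|\,\mathrm d\xi\le8\pi$ for every $t>0$.

\section{Discussion}

Varadhan's theorem does two jobs in this proof. It joins the diffusion means to the Fr\'echet mean, and its polynomial rate lets a smooth loss stand in for $\dm^2$. The exponent $3$ in the truncation has no significance. A larger one would only require a higher moment in Kolmogorov's criterion, and all moments are available because the gradients are bounded.

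\section{AI Usage Disclosure}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Notations}

Constants $C$ may change from line to line. They never depend on $n$, on time, or on the points involved. For matrices, $|\cdot|$ is the operator norm. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, $\|\cdot\|_\infty$ for the supremum norm, and
\[
\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(\xi_i)-\E f(\Xi)\big).
\]
Spatial derivatives act on $x$. In $C^2(U)$, derivatives at boundary points are taken within $U$.

\section{Estimates for the Logarithmic Heat Kernel}

\begin{theorem}[Classical estimates]\label{thm:heat}
For $x,\xi\in\M$ and $t\in(0,1]$,
\begin{gather}
|\K^t(x,\xi)-\K^0(x,\xi)|\le C\sqrt t,\label{eq:rate}\\
|\grad_x\bS^t_\xi|\le C,\qquad|\Hess_x\bS^t_\xi|\le C/t.\label{eq:two}
\end{gather}
For fixed $x$, uniformly for $\xi$ in compact subsets of $\M\setminus\Cut_x$,
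\begin{equation}\label{eq:off}
\grad_x\bS^t_\xi\to\grad_x\bS^0_\xi,\qquad\Hess_x\bS^t_\xi\to\Hess_x\bS^0_\xi\qquad(t\to0^+).
\end{equation}
\end{theorem}

Estimate \eqref{eq:rate} follows by taking logarithms in the bounds $C^{-1}t^{-m/2}\le Ke^{\dm^2/2t}\le Ct^{-(2m-1)/2}$ \citep[Theorem 5.3.4]{hsu02}. Estimate \eqref{eq:two} follows from $|\nabla^k\log K|\le C(\dm/t+t^{-1/2})^k$ for $k=1,2$ \citep{sheu,hsu99}. For \eqref{eq:off}, which goes back to \citet{ms}, see \citet[Lemma 2.2]{neel} or \citet[Theorem 1.1]{ludewig}.

The heat equation yields two further estimates.

\begin{lemma}\label{lem:heat}
There are constants $C_0,C>0$, depending only on $\M$, such that for all $x,y,\xi\in\M$,
\begin{alignat}{2}
|\K^t(x,\xi)-\K^s(y,\xi)|&\le C\big(|t-s|^{1/3}+\dm(x,y)\big),&\qquad&s,t\in[0,1],\label{eq:holder}\\
\Hess_x\bS^t_\xi&\le C_0I,&&t\in(0,1].\label{eq:one}
\end{alignat}
\end{lemma}

\begin{proof}
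Fix $\xi$ and put $\varphi=-\log K(\cdot,\cdot,\xi)=\K^t/2t$. Then
\begin{equation}\label{eq:phi}
\partial_t\varphi=\tfrac12\Delta\varphi-\tfrac12|\nabla\varphi|^2,\qquad
|\varphi|+|\nabla\varphi|\le C/t,\qquad|\nabla^2\varphi|\le C/t^2 .
\end{equation}
Thus $a(t)=\K^t(x,\xi)-\K^0(x,\xi)$ satisfies $|a'|\le C/t$, while $a^2\le Ct$ by \eqref{eq:rate}. So $a^3$ has bounded derivative, and its cube root $a$ is $1/3$-H\"older on $[0,1]$. The Lipschitz bound in $x$ comes from \eqref{eq:two} and passes to the limit $t=0$. This proves \eqref{eq:holder}.

For \eqref{eq:one}, let $B=\nabla^2\varphi$. Differentiating \eqref{eq:phi} twice and commuting covariant derivatives gives
\[
\partial_tB=\tfrac12\Delta B-\nabla_{\nabla\varphi}B-B^2+R,\qquad
|R|\le C\big(|B|+|\nabla\varphi|+|\nabla\varphi|^2\big)\le C/t^2,
\]
where $\Delta$ is the connection Laplacian and $R$ collects the curvature terms. Fix $T\in(0,1]$ and write $\sigma=t-T/2$. Let $L$ be the maximum of $\sigma B(v,v)$ over $t\in[T/2,T]$ and all unit tangent vectors $v$, and suppose $L>0$. At a maximum point, $\sigma>0$ and $v$ is an eigenvector of $B$ with eigenvalue $L/\sigma$. Extending $v$ in parallel along geodesics shows that $(\nabla B)(v,v)=0$ and $(\Delta B)(v,v)\le0$ there. Hence
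\[
0\le\sigma\,\partial_t\big(\sigma B(v,v)\big)\le L-L^2+C\sigma^2/t^2\le L-L^2+C.
\]
So $L$ is bounded independently of $T$ and $\xi$. At time $T$ we get $\Hess\bS^T_\xi=2TB\le4LI$.
\end{proof}

\section{Background on Moments and Tightness}

For independent centered random variables $Y_i$ and $p\ge2$, the inequality of \citet{rosenthal} reads
\[
\E\Big|\sum Y_i\Big|^p\le C_p\Big(\Big(\sum\E Y_i^2\Big)^{p/2}+\sum\E|Y_i|^p\Big).
\]
Since $n^{1-p/2}\|f\|_p^p\le\|f\|_2^2\,(n^{-1/2}\|f\|_\infty)^{p-2}$, it gives, for bounded $f$,
\begin{equation}\label{eq:ros}
\E|\nu_n(f)|^p\le C_p\big(\|f\|_2+n^{-1/2}\|f\|_\infty\big)^p.
\end{equation}

\begin{theorem}[Kolmogorov's criterion; {\citealp[Theorem 1.4.7]{kunita}}]\label{thm:kol}
Let $X_n$ be continuous real processes on a compact box $\Theta\subset\R^d$. Suppose that for some $p\ge2$ and $\beta>d$,
\[
\E|X_n(\theta)|^p\le C,\qquad\E|X_n(\theta)-X_n(\theta')|^p\le C|\theta-\theta'|^\beta
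\]
for all $n,\theta,\theta'$. Then $X_n$ is tight in $C(\Theta)$.
\end{theorem}

By the Arzel\`a--Ascoli theorem, tightness means that $\|X_n\|_\infty=\OP(1)$ and that the modulus of continuity of $X_n$ at scale $\delta$ tends to zero in probability as $\delta\to0$, uniformly in $n$.

\section{Proofs}

\subsection{Proofs of Sections \ref{sec:ulln} and \ref{sec:fv}}

\begin{proof}[Proof of Theorem~\ref{thm:ulln}]
Let $\eta_n=\sup_{t,x}|F^t_n(x)-F^t_\mu(x)|$. By \eqref{eq:holder}, the functions $\K^t(x,\cdot)$ form a compact subset of $C(\M)$. The strong law on a finite $\epsilon$-net gives $\limsup\eta_n\le2\epsilon$, so $\eta_n\to0$ almost surely. Also $|V^t_n-V^t_\star|\le\eta_n$.

The function $F^t_\mu(x)-V^t_\star$ is continuous and nonnegative, and its zero set is the graph of $t\mapsto x^t_\star$. This graph is therefore compact, so the path is continuous. The same function is bounded away from zero on the compact set $\{(t,x):\dm(x,x^t_\star)\ge\epsilon\}$, and is at most $2\eta_n$ at $(t,x^t_n)$. The last claim follows.
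\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fv}]
Cover $\M$ by the interiors of finitely many coordinate cubes $Q$. By \eqref{eq:holder} and \eqref{eq:ros}, Theorem~\ref{thm:kol} applies to $G_n$ on each $[0,1]\times Q$, with $\beta=p/3$ and $p>3(m+1)$. So $G_n$ is tight, and the multivariate CLT identifies its limit. As in \citet{cao}, minimality gives
\[
G^t_n(x^t_n)\le\sqrt n\,(V^t_n-V^t_\star)\le G^t_n(x^t_\star).
\]
By tightness and Theorem~\ref{thm:ulln}, the outer terms differ by $\oP(1)$ uniformly in $t$.
\end{proof}

\subsection{Proofs of Section \ref{sec:means}}

\begin{proof}[Proof of Lemma~\ref{lem:L1}]
By \eqref{eq:one}, $C_0I-\Hess_x\bS^t_\xi$ is positive semidefinite, so its norm is at most its trace. Hence
\[
|\Hess_x\bS^t_\xi|\le(m+1)C_0-\Delta\bS^t_\xi(x),
\]
and we integrate in $\xi$. Under (A), $\Delta F^t_\mu(x)$ extends continuously to $[0,1]\times U$, so it is bounded.
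\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:C2}]
Each $\Cut_x$ is closed and has volume zero, so it is $\mu$-null. The functions $\bS^0_\xi$ are uniformly Lipschitz, and are differentiable at $x$ when $\xi\notin\Cut_x$. Bounded convergence, with \eqref{eq:two} and \eqref{eq:off}, therefore gives
\[
\grad_xF^0_\mu=\E[\grad_x\bS^0_\Xi]=\lim_{t\to0^+}\grad_xF^t_\mu .
\]
For $t>0$, the change of $\grad F^t_\mu$ along a geodesic in $U$ is the integral of $\Hess F^t_\mu$ along it. By (A), the gradients thus converge uniformly on $U$, and the same identity holds at $t=0$ with the continuous limit of the Hessians as integrand. So $F^0_\mu\in C^2(U)$, that limit is its Hessian, and both derivatives are jointly continuous.

Integrability of $\Hess_x\bS^0_\xi$ follows from Lemma~\ref{lem:L1}, \eqref{eq:off} and Fatou's lemma. Finally, \eqref{eq:off} gives, as $t\to0^+$,
\[
\int_{\mathcal C_\delta(x)}\Hess_x\bS^t_\xi\dmu
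=\Hess_xF^t_\mu-\int_{\M\setminus\mathcal C_\delta(x)}\Hess_x\bS^t_\xi\dmu
\ \longrightarrow\ \Hess_xF^0_\mu-\int_{\M\setminus\mathcal C_\delta(x)}\Hess_x\bS^0_\xi\dmu .
\]
Let $\delta\to0^+$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Take a cube $Q'\subset U$ containing $Q$ in its interior, and fix a coordinate direction $e_k$. On $C(\M)$ consider the norm
\[
N(f)=\|f\|_1+\tau\|f\|_\infty .
\]
Coordinate and covariant second derivatives differ by first-order terms, which are bounded by \eqref{eq:two}. So Lemma~\ref{lem:L1} and \eqref{eq:two} give $N(\partial_k^2\K^t(x,\cdot))\le C$ on $[\tau,1]\times Q'$. Taylor's formula with integral remainder then yields
\[
N\Big(\partial_k\K^t(x,\cdot)-\frac{\K^t(x+he_k,\cdot)-\K^t(x,\cdot)}h\Big)\le Ch
\]
for $(t,x)\in[\tau,1]\times Q$ and $0<h\le\operatorname{dist}(Q,\partial Q')$.

Let $(t,x)$ and $(s,y)$ be points of $[\tau,1]\times Q$ at Euclidean distance $\rho>0$, and put $f=\partial_k\K^t(x,\cdot)-\partial_k\K^s(y,\cdot)$. By \eqref{eq:holder}, the difference quotients at the two points differ by at most $C\rho^{1/3}/h$ in supremum norm. Choosing $h$ to be a small fixed multiple of $\rho^{1/6}$, we obtain
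\[
\|f\|_1+n^{-3}\|f\|_\infty=N(f)\le C\big(h+\rho^{1/3}/h\big)\le C\rho^{1/6}.
\]
We also have $\|f\|_\infty\le C$ by \eqref{eq:two}. Using $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ and $\min(1,r)\le r^{1/6}$, it follows that
\[
\|f\|_2\le C\rho^{1/12},\qquad\|f\|_\infty\le C\min\big(1,n^3\rho^{1/6}\big)\le Cn^{1/2}\rho^{1/36}.
\]
The $k$th coordinate of $W_n(t,x)-W_n(s,y)$ is $\nu_n(f)$, and \eqref{eq:ros} gives
\[
\E|\nu_n(f)|^p\le C_p\,\rho^{p/36}.
\]
Since $t\mapsto t\vee\tau$ is $1$-Lipschitz, this bound on the increments of $W_n$ holds on all of $[0,1]\times Q$. Moreover, $\E|W_n(t,x)|^p\le C_p$ by \eqref{eq:two} and \eqref{eq:ros}. Apply Theorem~\ref{thm:kol} to each coordinate with $p>36(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regularity of $F^0_\mu$ and \eqref{eq:hess} follow from Proposition~\ref{prop:C2} and the continuity of $t\mapsto x^t_\star$.

Identify points near $x^0_\star$ with their coordinates. The matrix $D^2F^t_\mu(x)$ is continuous in $(t,x)$. It is positive definite at $(0,x^0_\star)$, because at a critical point it represents the Riemannian Hessian. Choose $c>0$, $t_0\in(0,1]$ and a cube $Q$ as in Lemma~\ref{lem:tight} such that $D^2F^t_\mu\ge cI$ on $[0,t_0]\times Q$ and the path $(x^t_\star)_{t\le t_0}$ lies in the interior of $Q$. All error terms below are uniform in $t\in[0,t_0]$. Put
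\[
H_t=D^2F^t_\mu(x^t_\star),\qquad w^t_n=W_n(t,x^t_\star),\qquad
u^t_n=\sqrt n\,(x^t_n-x^t_\star),\qquad v^t_n=-H_t^{-1}w^t_n .
\]

\emph{Step 1: expansion.} We have $nF^t_n(x)=nF^t_\mu(x)+\sqrt n\,\nu_n(\K^t(x,\cdot))$. By \eqref{eq:rate}, replacing $t$ by $t\vee\tau$ in the last term changes it by at most $Cn\sqrt\tau=Cn^{-1/2}$. After this replacement, apply Taylor's theorem to the first term and the mean value theorem to the second. Whenever $x=x^t_\star+u/\sqrt n$ lies in $Q$, we get
\begin{equation}\label{eq:exp}
n\big(F^t_n(x)-F^t_n(x^t_\star)\big)=\tfrac12u^\top D^2F^t_\mu(y)\,u+u^\top W_n(t,z)+O(n^{-1/2})
\end{equation}
for some $y,z$ on the segment from $x^t_\star$ to $x$.

\emph{Step 2: completing the square.} By Theorem~\ref{thm:ulln}, with probability tending to one, $x^t_n\in Q$ for all $t\le t_0$. The left side of \eqref{eq:exp} is nonpositive at $u=u^t_n$, so
\[
\tfrac c2|u^t_n|^2\le\|W_n\|_\infty|u^t_n|+Cn^{-1/2}.
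\]
By Lemma~\ref{lem:tight}, both $u^t_n$ and $v^t_n$ are therefore $\OP(1)$, and \eqref{eq:exp} applies to both with probability tending to one. For these two values of $u$, the uniform continuity of $D^2F_\mu$ and the tightness of $W_n$ let us replace $y$ and $z$ by $x^t_\star$ at a cost $\oP(1)$. The right side of \eqref{eq:exp} becomes
\[
\tfrac12(u-v^t_n)^\top H_t(u-v^t_n)-\tfrac12(v^t_n)^\top H_tv^t_n+\oP(1).
\]
Since $x^t_n$ is a minimizer, the value at $u^t_n$ is at most the value at $v^t_n$. Hence $\frac c2|u^t_n-v^t_n|^2\le\oP(1)$, that is,
\begin{equation}\label{eq:lin}
u^t_n=-H_t^{-1}w^t_n+\oP(1).
\end{equation}

\emph{Step 3: the limit.} Let $\mathbf g^t=D\K^t(x^t_\star,\cdot)$. It is defined $\mu$-almost everywhere, is bounded, and has mean $DF^t_\mu(x^t_\star)=0$. For fixed $t>0$ we have $w^t_n=\nu_n(\mathbf g^t)$ once $\tau\le t$. At $t=0$, \eqref{eq:off} and bounded convergence give
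\[
\E|w^0_n-\nu_n(\mathbf g^0)|^2\le\|D\K^\tau(x^0_\star,\cdot)-\mathbf g^0\|_2^2\to0 .
\]
So the multivariate CLT gives the finite-dimensional limits of $w_n$. By Lemma~\ref{lem:tight} and the continuity of the path, $w_n$ is tight in $C([0,t_0];\R^m)$. It therefore converges weakly to a continuous centered Gaussian process $w$ with $\E[w^s(w^t)^\top]=\E[\mathbf g^s(\Xi)\,\mathbf g^t(\Xi)^\top]$.

It remains to pass from coordinates to the orthonormal frame. Let the columns of $A_t$ express $\partial_1,\dots,\partial_m$ at $x^t_\star$ in that frame. Then $A_t$ is continuous in $t$, and
\[
\Log_{x^t_\star}(x)=A_t(x-x^t_\star)+O(|x-x^t_\star|^2),\qquad
\mathbf g^t(\xi)=A_t^\top\grad_{x^t_\star}\bS^t_\xi,\qquad
H_t=A_t^\top(\Hess_{x^t_\star}F^t_\mu)A_t .
\]
By \eqref{eq:lin} and Slutsky's lemma, $\sqrt n\,\Log_{x^t_\star}(x^t_n)$ converges weakly as a process to $Z^t_\mu=-A_tH_t^{-1}w^t$. Since $A_tH_t^{-1}A_t^\top=(\Hess_{x^t_\star}F^t_\mu)^{-1}$, its covariance is \eqref{eq:cov}.
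\end{proof}

\end{document}
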